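\documentclass[3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\begin{frontmatter}

\title{A Short Proof That Determinants and Inverses of Banded Toeplitz Matrices over $\mathbb{F}_p$ Are Periodic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the $n\times n$ Toeplitz matrices over $\F_p$ with a fixed band of width $k\ge2$ whose two outer entries are nonzero, and let $P\le p^{k-1}-1$ be the period of the polynomial formed from the band. Wang and Wang showed that the determinant repeats when $n$ grows by $\lcm(p-1,P)$, and that the inverse, when it exists, is tiled by three $P\times P$ blocks. We give a short, self-contained proof. One matrix product expresses both the determinant and the inverse through a single periodic sequence, and both statements are then read off. Their cost bounds follow too. For fixed $p$, and apart from one modular reduction of $n$, the determinant takes $O(k^4)$ operations and the three blocks take $O(k^3)+3kP^2$. Neither computation uses factorization or needs $P$ in advance.
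\end{abstract}

\begin{keyword}
banded Toeplitz matrix \sep determinant \sep inverse \sep finite field \sep impulse response
\end{keyword}

\end{frontmatter}

\section{Introduction and preliminaries}\label{s1}

A linear cellular automaton on $n$ cells with null boundary acts by a banded Toeplitz matrix
\begin{equation}\label{M}
M_n=(c_{j-i})_{i,j=1}^{n}=
\begin{bmatrix}
c_0&\cdots&c_R&&0\\
\vdots&\ddots&&\ddots&\\
c_{-L}&&\ddots&&c_R\\
&\ddots&&\ddots&\vdots\\
0&&c_{-L}&\cdots&c_0
\end{bmatrix}.
\end{equation}
The determinant decides whether the automaton is reversible, and the inverse runs it backwards. Throughout, $p$ is prime, $c_t\in\F_p$, $L,R\ge0$, $c_{-L}c_R\ne0$, and $c_t=0$ outside $-L\le t\le R$. We assume $d=L+R\ge1$, write $k=d+1$ for the bandwidth, and put
\[
f(x)=c_{-L}+c_{-L+1}x+\cdots+c_Rx^{d}.
\]
The \emph{period} $P=P(f)$ is the least positive integer with $f\mid x^P-1$.

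Exact formulas for $M_n$ are classical. Baxter and Schmidt \cite{BS} reduced $\det M_n$ to a determinant of fixed order, and Trench \cite{Trench} found formulas of the same kind for the entries of $M_n^{-1}$. Maximenko and Moctezuma-Salazar \cite{MM} derived both from skew Schur polynomials. Cinkir \cite{Cinkir} computed the determinant from powers of a companion matrix, and Alekseyev and Khomovsky \cite{AK} recently gave a circulant analogue of the Baxter--Schmidt reduction.

Over finite fields, Mart\'in del Rey and Rodr\'iguez S\'anchez \cite{MR} found periodic determinants and inverses with repeated blocks for the band $[1,1,1,1,1]$ over $\F_2$. The periodicity of invertibility for general bands was studied in \cite{YWX,Du}, and a test for invertibility by an $R\times R$ matrix, when $L=R$, appears in \cite{WW2}. The general result on determinants and inverses is the following theorem of Wang and Wang \cite{WW}.
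\begin{enumerate}
\item[(a)] $P\le p^{k-1}-1$.
\item[(b)] $\lcm(p-1,P)$ is a period of the sequence $\det M_n$, and any term can be computed in $O(k^4)$ operations.
\item[(c)] If $M_n$ is invertible, then $M_n^{-1}$ is tiled by three $P\times P$ blocks, one on the diagonal, one above it and one below it, cut off at the last row and column. They can be computed in $O(k^5)+3kP^2$ operations.
\end{enumerate}
We count costs as in \cite{WW}. The prime $p$ is fixed, and a field operation or a multiply-and-add counts as one operation. Reducing the input $n$ once, modulo an integer that does not depend on $n$, is not charged.

The only earlier proof of this theorem that we know is the one in \cite{WW}. It uses repeated elimination for the determinant, a second elimination for a corner of cofactors, and row and column recurrences for the rest of the inverse. It then uses the orders of three companion matrices, compares blocks in five successive theorems, and finds $P$ by factoring $f$.

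In this paper those steps are replaced by one matrix product, Eq.~\eqref{key}, and the periodicity of one scalar sequence. The product shows that $M_n^{-1}$ is a triangular Toeplitz matrix minus a matrix whose $P\times P$ blocks are all the same. There are three kinds of block because a block lies above, on or below the diagonal of the triangular term. This proves (a)--(c) for every $n\ge1$, with $O(k^3)$ in place of $O(k^5)$, using only elementary linear algebra and Lagrange's theorem.

The ingredients are old. Theorem~\ref{thm:det} is the Baxter--Schmidt formula, and Theorem~\ref{thm:inv} is a matrix form of Trench's formula (compare \cite[Eq.~(2.11)]{MM}). Our derivation is the usual Schur complement argument, applied to a triangular embedding like the one in \cite[Remark~4.7]{MM}. The periodicity of an impulse response is a textbook fact \cite[Chapter~8]{LN}. Our contribution is to observe that in this form they give the whole theorem at once. All of them are proved below.

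Section~\ref{s2} proves the product identity and the two formulas. Section~\ref{s3} deduces (a)--(c), and then gives examples and discusses whether the periods are minimal. Section~\ref{s4} concludes.

\section{One identity for banded Toeplitz matrices}\label{s2}

\subsection{Formula for the determinant}

We first solve the equations of the band with the boundary ignored.

\begin{definition}
The \emph{impulse response} of the band is the sequence $(h_m)_{m\in\mathbb{Z}}$ such that $h_m=0$ for $m<R$ and
\begin{equation}\label{h}
\sum_{t=-L}^{R}c_t\,h_{m+t}=\delta_{m,0}\qquad(m\in\mathbb{Z}).
\end{equation}
\end{definition}

For $m<0$, Eq.~\eqref{h} reads $0=0$. For $m=0,1,2,\dots$ it determines $h_R=1/c_R,\ h_{R+1},\ h_{R+2},\dots$ in turn. So the sequence exists and is unique.

Fix $n\ge1$. Let $G$ be the square matrix with rows labelled $l=1,\dots,n+R$, columns labelled $j=1-R,\dots,n$, and entries $h_{l-j}$. Cut it after row $n$ and after column $0$:
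\begin{equation}\label{G}
G=(h_{l-j})=\begin{bmatrix}U&H\\K_n&V\end{bmatrix},
\qquad H=(h_{l-j})_{l,j=1}^{n},
\qquad K_n=(h_{n+R+r-s})_{r,s=1}^{R}.
\end{equation}
If $R=0$, then $U$, $K_n$ and $V$ are empty, and we read $\det K_n=1$ and $UK_n^{-1}V=0$.

\begin{theorem}\label{thm:det}
For every $n\ge1$,
\begin{equation}\label{det}
\det M_n=(-1)^{nR}c_R^{\,n+R}\det K_n.
\end{equation}
\end{theorem}

\begin{proof}
Continue the band of $M_n$ for $R$ more columns, to get $[\,M_n\ \ C\,]=(c_{l-i})$ with $1\le i\le n$ and $1\le l\le n+R$. The $(i,j)$ entry of $[\,M_n\ \ C\,]\,G$ is
\[
\sum_{l=1}^{n+R}c_{l-i}\,h_{l-j}=\sum_{l\in\mathbb{Z}}c_{l-i}\,h_{l-j}=\delta_{i,j}.
\]
The added terms vanish, since $l\le0$ gives $l-j<R$ and $l>n+R$ gives $l-i>R$. The last equality is Eq.~\eqref{h} with $m=i-j$. Hence
\begin{equation}\label{key}
\begin{bmatrix}M_n&C\\0&I_R\end{bmatrix}
\begin{bmatrix}U&H\\K_n&V\end{bmatrix}
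=\begin{bmatrix}0&I_n\\K_n&V\end{bmatrix}.
\end{equation}
The matrix $G$ is lower triangular with $h_R=1/c_R$ on its diagonal. Taking determinants in Eq.~\eqref{key} therefore gives $\det M_n\cdot c_R^{-(n+R)}=(-1)^{nR}\det K_n$.
\end{proof}

\subsection{Formula for the inverse}

The same product contains the inverse.

\begin{theorem}\label{thm:inv}
$M_n$ is invertible if and only if $K_n$ is, and in that case
\begin{equation}\label{inv}
M_n^{-1}=H-UK_n^{-1}V.
\end{equation}
\end{theorem}

\begin{proof}
The first claim follows from Eq.~\eqref{det}. The top row of Eq.~\eqref{key} says that $M_nU=-CK_n$ and $M_nH+CV=I_n$. So $M_n(H-UK_n^{-1}V)=M_nH+CV=I_n$.
\end{proof}

\section{Periodicity of the determinant and the inverse over $\F_p$}\label{s3}

The finiteness of the field has not been used so far. It enters through the existence of $P$.

\begin{proposition}\label{prop:P}
The period $P$ exists, and $d\le P\le p^{d}-1$.
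\end{proposition}

\begin{proof}
Since $f(0)\ne0$, the class of $x$ is a unit of $\F_p[x]/(f)$, and $P$ is its order. This ring has at most $p^d-1$ units. Also $d\le P$, because $f$ divides $x^P-1$.
\end{proof}

\begin{proposition}\label{prop:h}
Let $\lambda:\F_p[x]\to\F_p$ be the linear map with $\lambda(x^{m-1})=h_m$ for $m\ge1$. Then $\lambda$ vanishes on the multiples of $f$. In particular,
\begin{equation}\label{per}
h_{m+P}=h_m\qquad(m\ge1).
\end{equation}
\end{proposition}

\begin{proof}
For $m\ge1$, Eq.~\eqref{h} gives $\lambda(x^{m-1}f)=\sum_t c_th_{m+L+t}=0$. Now apply $\lambda$ to $x^{m-1}(x^P-1)$, which is a multiple of $f$.
\end{proof}

In the blocks $U$, $K_n$ and $V$ of Eq.~\eqref{G}, every subscript $l-j$ is positive. Thus Eq.~\eqref{per} applies to all their entries, and both periodicity statements follow.

\begin{theorem}\label{thm:detper}
For every $n\ge1$,
\begin{equation}\label{detper}
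\det M_{n+P}=\bigl((-1)^Rc_R\bigr)^{P}\det M_n.
\end{equation}
Consequently $\lcm(p-1,P)$ is a period of the sequence $\det M_n$.
\end{theorem}

\begin{proof}
By Eq.~\eqref{per}, $K_{n+P}=K_n$, so Eq.~\eqref{detper} follows from Eq.~\eqref{det}. Increasing $n$ by a common multiple $N$ of $P$ and $p-1$ then multiplies the determinant by $((-1)^Rc_R)^N=1$.
\end{proof}

For the cost, we reach a distant term of $h$ by powering $x$ modulo $f$, as in Fiduccia's method \cite{Fid}.

\begin{corollary}\label{cor:det}
From the band and $n$, one can compute $\det M_n$ in $O(k^4)$ operations. If $P$ is also given, $O(k^3)$ operations suffice.
\end{corollary}

\begin{proof}
Let $N=|\mathrm{GL}_d(\F_p)|=\prod_{i=0}^{d-1}(p^d-p^i)<p^{d^2}$. Forming this product takes $O(k^4)$ bit operations, and its first factor is divisible by $p-1$. Multiplication by $x$ is an invertible linear map of order $P$ on the $d$-dimensional space $\F_p[x]/(f)$, so $P\mid N$ by Lagrange's theorem. By Theorem~\ref{thm:detper} we may reduce $n$ to the range $1\le n\le N$.

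Repeated squaring now gives $x^n\bmod f$ and $c_R^{\,n+R}$ in $O(k^2\log(2N))$ operations. The entries of $K_n$ are $h_{n+1},\dots,h_{n+2R-1}$. By Proposition~\ref{prop:h}, they are the values of $\lambda$ on the remainders of $x^n,\dots,x^{n+2R-2}$ modulo $f$. Finding them uses only $h_1,\dots,h_d$ and takes $O(k^2)$ more operations. Gaussian elimination on $K_n$ then evaluates Eq.~\eqref{det} in $O(k^3)$. Since $\log N=O(k^2)$, the total is $O(k^4)$. If $P$ is given, use $N=(p-1)P<p^k$ instead.
\end{proof}

We turn to the inverse. Cut $M_n^{-1}$ after rows and columns $P,2P,\dots$, and call the blocks $B_{a,b}$, where $1\le a,b\le\lceil n/P\rceil$. The last block row and block column are incomplete when $P\nmid n$.

\begin{theorem}\label{thm:blocks}
Let $M_n$ be invertible, and write $UK_n^{-1}V=(w_{i,j})$. In every block, complete or not,
\begin{equation}\label{blocks}
(B_{a,b})_{i,j}=-w_{i,j}+
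\begin{cases}
0&\text{if }a<b,\\
h_{i-j}&\text{if }a=b,\\
h_{P+i-j}&\text{if }a>b.
\end{cases}
\end{equation}
Hence $B_{a,b}$ equals $B_{1,2}$, $B_{1,1}$ or $B_{2,1}$ respectively, or the upper left part of that block if $B_{a,b}$ is incomplete.
\end{theorem}

\begin{proof}
By Eq.~\eqref{per}, the rows of $U$ and the columns of $V$ repeat with period $P$. So the $(i,j)$ entry of every block of $UK_n^{-1}V$ is $w_{i,j}$. The $(i,j)$ entry of block $(a,b)$ of $H$ is $h_{(a-b)P+i-j}$, where $|i-j|<P$. If $a<b$, the subscript is negative and the entry is $0$. If $a>b$, the subscript is positive and the entry is $h_{P+i-j}$, by Eq.~\eqref{per}. Substitute these values in Eq.~\eqref{inv}.
\end{proof}

\begin{corollary}\label{cor:inv}
From the band and $n$, Algorithm~\ref{alg} decides whether $M_n$ is invertible and, if it is, computes the three blocks. It takes at most $O(k^3)+3kP^2$ operations.
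\end{corollary}

\begin{algorithm}[ht]
\caption{The three blocks of $M_n^{-1}$.}\label{alg}
compute $x,x^2,\dots$ modulo $f$ until $1$ appears, which gives $P$\;
compute $h_0,\dots,h_P$ from Eq.~\eqref{h}; later terms are looked up by Eq.~\eqref{per}\;
compute $-K_n^{-1}$, or report that $M_n$ is singular\;
multiply the first $\min(n,P)$ rows of $U$ by $-K_n^{-1}$, and then by the first $\min(n,P)$ columns of $V$\;
return the blocks given by Eq.~\eqref{blocks}\;
\end{algorithm}

\begin{proof}
The algorithm is correct by Theorems~\ref{thm:inv} and~\ref{thm:blocks}. For some constant $\gamma$, lines 1 and 2 cost at most $\gamma kP\le kP^2+\gamma^2k/4$. Line 3 costs $O(k^3)$. Line 4 costs at most $R^2P+RP^2\le2RP^2$, since $R\le d\le P$. Line 5 takes at most $2P^2$ additions. As $R+1\le k$, the last two lines together cost at most $2kP^2$.
\end{proof}

This completes the proof of (a)--(c). The first example below is taken from \cite{WW}.

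\begin{example}
Take the band $[1,1,0,1,1]$ over $\F_2$, with $L=R=2$ and $n=26$. Then $P=6$ and $(h_1,\dots,h_6)=(0,1,1,1,0,0)$, so
\[
K_{26}=K_{26}^{-1}=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
U^{\mathsf T}=\begin{bmatrix}1&1&1&0&0&0&\cdots\\0&1&1&1&0&0&\cdots\end{bmatrix},\quad
V=\begin{bmatrix}1&0&0&0&1&1&\cdots\\1&1&0&0&0&1&\cdots\end{bmatrix}.
\]
Hence $\det M_{26}=1$, and Eq.~\eqref{blocks} gives
\[
B_{1,2}=\begin{bmatrix}
0&1&0&0&1&0\\
1&0&0&0&1&1\\
1&0&0&0&1&1\\
1&1&0&0&0&1\\
0&0&0&0&0&0\\
0&0&0&0&0&0
\end{bmatrix},\qquad
B_{1,1}=\begin{bmatrix}
0&1&0&0&1&0\\
1&0&0&0&1&1\\
0&0&0&0&1&1\\
0&0&0&0&0&1\\
1&1&1&0&0&0\\
0&1&1&1&0&0
\end{bmatrix},\qquad
B_{2,1}=B_{1,2}^{\mathsf T}.
\]
\end{example}

The concluding section of \cite{WW} calls the two periods minimal. For the determinant, the argument there shows only that $\lcm(p-1,P)$ is a period, which is how we stated (b). It need not be the least one.

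\begin{example}
Take the band $[1,1,1]$ over $\F_5$, with $L=R=1$. Then $P=3$, and Eq.~\eqref{detper} reads $\det M_{n+3}=-\det M_n$. So $6$ is a period, while $\lcm(p-1,P)=12$.
\end{example}

For the inverse, the block size is indeed minimal once $n$ is large enough.

\begin{proposition}\label{prop:min}
If $M_n$ is invertible and $n\ge4P$, then $M_n^{-1}$ has no tiling as in \textup{(c)} with a block size $Q<P$.
\end{proposition}

\begin{proof}
Suppose it has one. Let $s$ be the least multiple of $Q$ with $s\ge L$, so that $s+2Q+R<3Q+d\le n$. Let $v$ be row $s+Q+1$ of $M_n^{-1}$ minus row $s+1$. In columns $j\le s$ both rows lie in blocks below the diagonal, and in columns $j>s+2Q$ both lie in blocks above it. So $v_j=0$ unless $L<j\le n-R$.

Identify a row vector $y$ with $\sum_ly_lx^l$. For $L<j\le n-R$, row $j$ of $M_n$ is $x^{j-L}f$. Hence $f$ divides $vM_n=x^{s+1}(x^Q-1)$. Since $f(0)\ne0$, it divides $x^Q-1$, contradicting $Q<P$.
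\end{proof}

\section{Conclusion}\label{s4}

The theorem of Wang and Wang follows from the product in Eq.~\eqref{key} and the relation $h_{m+P}=h_m$ for $m\ge1$. For a band of width $k\ge2$ with nonzero outer entries, increasing $n$ by $P$ multiplies the determinant by $((-1)^Rc_R)^P$. The inverse, when it exists, consists of the three blocks in Eq.~\eqref{blocks}, whose size cannot be lowered if $n\ge4P$. In the cost model of Section~\ref{s1}, the same formulas give the determinant in $O(k^4)$ operations and the blocks in $O(k^3)+3kP^2$.

\begin{thebibliography}{99}

\bibitem{AK}
Alekseyev, M.A., Khomovsky, D.I., 2026.
Symmetry reductions and recurrence degrees for banded Toeplitz determinants and permanents.
arXiv:2609.23224.

\bibitem{BS}
Baxter, G., Schmidt, P., 1961.
Determinants of a certain class of non-Hermitian Toeplitz matrices.
Mathematica Scandinavica 9, 122--128.

\bibitem{Cinkir}
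Cinkir, Z., 2014.
A fast elementary algorithm for computing the determinant of Toeplitz matrices.
Journal of Computational and Applied Mathematics 255, 353--361.

\bibitem{Du}
Du, X., Wang, C., Wang, T., Gao, Z., 2022.
Efficient methods with polynomial complexity to determine the reversibility of general 1D linear cellular automata over $\mathbb{Z}_p$.
Information Sciences 594, 163--176.

\bibitem{Fid}
Fiduccia, C.M., 1985.
An efficient formula for linear recurrences.
SIAM Journal on Computing 14, 106--112.

\bibitem{LN}
Lidl, R., Niederreiter, H., 1997.
Finite Fields, second edition.
Cambridge University Press.

\bibitem{MR}
Mart\'in del Rey, A., Rodr\'iguez S\'anchez, G., 2011.
Reversibility of linear cellular automata.
Applied Mathematics and Computation 217, 8360--8366.

\bibitem{MM}
Maximenko, E.A., Moctezuma-Salazar, M.A., 2017.
Cofactors and eigenvectors of banded Toeplitz matrices: Trench formulas via skew Schur polynomials.
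Operators and Matrices 11. Numbering as in arXiv:1705.08067.

\bibitem{Trench}
Trench, W.F., 1985.
Explicit inversion formulas for Toeplitz band matrices.
SIAM Journal on Algebraic and Discrete Methods 6, 546--554.

\bibitem{WW}
Wang, C., Wang, C., 2024.
Determinants and inverses of banded Toeplitz matrices over $\F_p$ are periodic.
arXiv:2404.15356.

\bibitem{WW2}
Wang, C., Wang, C., 2024.
Efficient computation for invertibility sequence of banded Toeplitz matrices.
arXiv:2405.00933.

\bibitem{YWX}
Yang, B., Wang, C., Xiang, A., 2015.
Reversibility of general 1D linear cellular automata over the binary field $\mathbb{Z}_2$ under null boundary conditions.
Information Sciences 324, 23--31.

\end{thebibliography}

\end{document}
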